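# WHEN THE KERNEL EQUATION OF MEAN FIELD CONTROL DETERMINES THE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reproducing kernel of a linear-quadratic mean-field control problem turns a nonlinear terminal cost into a fixed point equation. We ask when every solution of this equation is optimal, for costs that are convex along mixtures of measures but may be nonconvex in the state. Consider first the costs whose functional derivative is either a quadratic polynomial, or bounded below with a gradient of linear growth. The property holds for all of them if and only if the noise acts in every controlled direction and, at the final time, the kernel of the mean is dominated by that of the deviations. We then find the exact limit on growth, assuming this domination, a nondegenerate noise matching the control, and an initial state in $L^4$. For nondecreasing $\omega\ge1$, the property holds for all derivatives bounded below with gradient $O(|x|\,\omega(|x|))$ if and only if $\sum_k2^k/\omega(e_k)=\infty$, where $e_k$ is the tower of $k$ exponentials. When the series converges, some smooth nonnegative cost has a continuum of non-optimal solutions, even in dimension one and without interaction.

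## 1 INTRODUCTION

**Context.** Write $\bar X=\mathbb EX$ and $\widetilde X=X-\bar X$. We consider the mean-field control problem

$$
\begin{gathered}
\min_V\ \frac12\,\mathbb E\int_0^T\big(M_1\widetilde X\cdot\widetilde X+M_2\bar X\cdot\bar X+NV\cdot V\big)ds+\Phi(\mathrm{Law}\,X(T)),\\
dX=(FX+\bar F\bar X+GV)\,ds+\eta\,dw,\qquad X(0)=X^0 .
\end{gathered}\tag{1.1}
$$

Aubin-Frankowski and Bensoussan (2023) showed that the running cost defines a reproducing kernel Hilbert space of trajectories. For deterministic dynamics, they wrote the Euler condition for a nonlinear $\Phi$ as a fixed point equation. They also computed the kernel for stochastic dynamics, and with that kernel the equation reads

$$
X_T=X^\circ-\mathbf K\,\nabla\frac{d\Phi}{dm}(\mathrm{Law}\,X_T)(X_T).
$$

Here $\mathbf K$ is the kernel at $(T,T)$ and $X^\circ$ is the optimal terminal state for $\Phi=0$.

This is only a first-order condition. Even for $\Phi(\mu)=\int g\,d\mu$, the objective is generally nonconvex on the space of trajectories. For which kernels, and for which costs, does the equation nevertheless determine the optimal control?

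**Related work.** The equation is a form of the stochastic maximum principle. Its sufficiency is classical under convexity in the state and along displacements of the measure (Andersson and Djehiche, 2011; Carmona and Delarue, 2015). Frikha and Haouas (2026) replace pointwise convexity by curvature bounds along trajectories. For nonconvex costs, Reisinger et al. (2022) give conditions under which a gradient method converges to a stationary point. We impose neither a curvature bound nor a short horizon.

Nondegenerate noise is known to give uniqueness for forward-backward systems with bounded regular terminal data (Ma et al., 1994; Delarue, 2002). Nam and Xu (2021) treat measurable coefficients, and allow unbounded terminal data when the forward drift is bounded in the backward variable. That condition fails for (1.1). Carmona and Delarue (2013) showed by an example that interaction through the mean can destroy uniqueness in spite of the noise.

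Our growth criterion is analogous to that of Täcklind (1936) for the heat equation, but its cause is different. The heat equation attached to our examples has bounded data and only one positive solution (Widder, 1944). The construction is closer to that of Delbaen et al. (2011), who produce extra solutions of backward equations with superquadratic generators by working on time intervals that accumulate at $T$.

**Contributions.** All our costs are convex along mixtures. Theorem 3 treats those whose derivative is quadratic, or bounded below with a gradient of linear growth. Every solution is optimal, for all such costs, exactly when $\operatorname{Im}G(s)\subset\operatorname{Im}\eta$ for almost every $s$ and $K_\Sigma\preceq K_P$. The last two matrices are the blocks of the deterministic kernel acting on the mean and on the deviations. The noise may be degenerate and the coefficients merely measurable.

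Theorem 4 is our main result. Suppose that $K_\Sigma\preceq K_P$, that $GN^{-1}G^*=\eta\eta^*\succ0$, and that $X^0\in L^4$. For derivatives bounded below, the gradient bound $C(1+|x|)\omega(|x|)$ guarantees optimality exactly when

$$
\sum_{k\ge0}\frac{2^k}{\omega(e_k)}=\infty,\qquad e_0=1,\quad e_{k+1}=\exp(e_k).\tag{1.2}
$$

Thus some superlinear growth is allowed, but $|x|\log\log\cdots\log|x|$ is too fast for any fixed number of logarithms.

Both ingredients of (1.2) have an interpretation. A path that leaves the optimal feedback at very high speed needs half of the remaining time to rejoin it, which gives $2^k$. It misses the feedback by an exponentially small amount, and this error can be offset by a rare path of exponentially larger speed, which gives the tower.

Section 2 states the equation and removes the mean-field terms. Section 3 proves the estimate behind both theorems. Sections 4 and 5 treat quadratic and faster growth respectively. Two computations on the optimal feedback are left to the Appendix.

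## 2 THE KERNEL EQUATION

### 2.1 PRELIMINARIES

The coefficients in (1.1) are deterministic, bounded and measurable in time, with $M_1,M_2\succeq0$, $N\succ0$ and $N^{-1}$ bounded. The matrix $\eta\in\mathbb R^{n\times n}$ is constant. Deterministic affine terms in the dynamics or the running cost would only shift the vector $\zeta$ below, so we omit them.

The filtration $(\mathcal W^s)$ is the completed filtration generated by the Wiener process $w$ and an independent $\sigma$-algebra $\mathcal W^0$, and $X^0\in L^2(\mathcal W^0)$. This covers random push-forward maps of a measure $m$: take the product of the probability space with $(\mathbb R^n,m)$ and put the label in $\mathcal W^0$. All martingales are continuous. We write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal W^s]$. Controls are progressively measurable with $\|u\|^2:=\mathbb E\int_0^T|u|^2ds<\infty$. For matrices, $|\cdot|$ is the operator norm.

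Let $P$ solve

$$
\dot P+PF+F^*P-PGN^{-1}G^*P+M_1=0,\qquad P(T)=0,
$$

and let $\Psi_P$ be the transition matrix of $F-GN^{-1}G^*P$. Define $\Sigma$ and $\Psi_\Sigma$ in the same way from $F+\bar F$ and $M_2$. Set

$$
B(s)=\Psi_P(T,s)GN^{-1/2},\qquad \bar B(s)=\Psi_\Sigma(T,s)GN^{-1/2},\qquad \sigma(s)=\Psi_P(T,s)\eta .
$$

Note that $\sigma$ is Lipschitz. The change of control

$$u=N^{1/2}\big(V+N^{-1}G^*(P\widetilde X+\Sigma\bar X)\big)$$

is bijective. By completion of the square, the objective equals, up to a constant,

$$
J(u)=\tfrac12\|u\|^2+\Phi(\mathrm{Law}\,X_T^u),\qquad X_T^u=X^\circ+\int_0^T(B\widetilde u+\bar B\bar u)\,ds,\tag{2.1}
$$

where

$$X^\circ=\zeta+\int_0^T\sigma\,dw,\qquad \zeta=\Psi_P(T,0)\widetilde X^0+\Psi_\Sigma(T,0)\bar X^0.$$

The stochastic kernel of Aubin-Frankowski and Bensoussan (2023, Section 5.4), evaluated at $(T,T)$, is

$$
\mathbf KY=\int_0^TBB^*\,\mathbb E_s\widetilde Y\,ds+K_\Sigma\bar Y,\qquad K_\Sigma:=\int_0^T\bar B\bar B^*ds,\qquad K_P:=\int_0^TBB^*ds.\tag{2.2}
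$$

### 2.2 CONVEX COSTS

A *convex cost* is a function $\Phi:\mathcal P_2(\mathbb R^n)\to\mathbb R\cup\{+\infty\}$ together with, for each $\mu$ where $\Phi$ is finite, a $\mu$-integrable function $g_\mu\in C^1(\mathbb R^n)$ such that $g_\mu\ge-C_\mu(1+|x|^2)$ and

$$
\Phi(\nu)\ge\Phi(\mu)+\int g_\mu\,d(\nu-\mu)\qquad\text{for all }\nu\in\mathcal P_2(\mathbb R^n).\tag{2.3}
$$

If $\Phi$ is differentiable and convex along mixtures, $g_\mu$ is its functional derivative. For $\Phi(\mu)=\int g\,d\mu$ we take $g_\mu=g$, which need not be a convex function.

A *solution of the kernel equation* is a random variable $X_T\in L^2$, whose law $\mu$ satisfies $\Phi(\mu)<\infty$, such that

$$
X_T=X^\circ-\mathbf KY,\qquad Y=\nabla g_\mu(X_T)\in L^2.\tag{2.4}
$$

Its control is $u_s=-B^*\mathbb E_s\widetilde Y-\bar B^*\bar Y$. Then $X_T^u=X_T$, and for every control $h$,

$$
\langle u,h\rangle=-\mathbb E\big[Y\cdot(X_T^{u+h}-X_T^u)\big].\tag{2.5}
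$$

We call (2.4) *conclusive* for $\Phi$ if the control of every solution is the unique minimizer of $J$. There is then at most one solution. Existence is not part of this definition.

The two conditions on the system are

$$
K_\Sigma\preceq K_P,\tag{H1}
$$

$$
\operatorname{Im}G(s)\subset\operatorname{Im}\eta\quad\text{for a.e. }s.\tag{H2}
$$

Condition (H1) holds in the absence of interaction, that is, when $\bar F=0$ and $M_1=M_2$. Under (H2) we have $B=\sigma\Lambda$ with $\Lambda=\eta^+GN^{-1/2}$ bounded, $\eta^+$ being the pseudo-inverse.

### 2.3 REMOVING THE MEAN FIELD

Given $g$ and $Z_0\in L^2(\mathcal W^0)$, consider the classical problem

$$
I(v)=\tfrac12\|v\|^2+\mathbb Eg(Z_T^v),\qquad dZ^v=Bv\,ds+\sigma\,dw,\qquad Z_0^v=Z_0 .
$$

An *extremal* is a control $v_s=-B^*Y_s$, where $(Y_s)$ is a square-integrable martingale and

$$
dZ_s=-BB^*Y_s\,ds+\sigma\,dw,\qquad Y_T=\nabla g(Z_T).\tag{2.6}
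$$

By (2.2), a solution of (2.4) gives an extremal with $Z_T=X_T$, on taking

$$
g=g_\mu,\qquad Y_s=\mathbb E_sY,\qquad Z_0=\zeta+(K_P-K_\Sigma)\bar Y .
$$

Freezing a convex cost in this way is familiar from Lasry and Lions (2007). Condition (H1) lets us also remove the interaction in the dynamics and in the running cost.

**Proposition 1.** *Assume* (H1). *If the extremal $v$ attached to a solution of* (2.4) *is the unique minimizer of $I$, then the control $u$ of that solution is the unique minimizer of $J$.*

*Proof.* Let $h$ be a control. By the lemma of Douglas (1966), $A_1A_1^*\preceq A_2A_2^*$ implies that $A_1=A_2C$ for a contraction $C$. So there is a deterministic $k$ with $\int Bk\,ds=\int\bar B\bar h\,ds$ and $\|k\|\le\|\bar h\|$.

The control $v'=v+\widetilde h+k$ gives $Z_T^{v'}=X_T^{u+h}$, and (2.5) shows that $\langle v,v'-v\rangle=\langle u,h\rangle$. With (2.3) we obtain

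$$
J(u+h)-J(u)\ge\big(I(v')-I(v)\big)+\tfrac12\big(\|\bar h\|^2-\|k\|^2\big).
$$

Both terms are nonnegative. If both vanish, then $\widetilde h=0$ and $k=0$, hence $\bar h=0$. ∎

## 3 COMPARING AN EXTREMAL WITH A FEEDBACK

Assume that $B=\sigma\Lambda$ with $\Lambda$ bounded. Let $Y$ be a square-integrable martingale and let $Z$ satisfy the forward equation in (2.6). Let $U$ solve

$$
\partial_sU+\tfrac12\operatorname{tr}(\sigma\sigma^*D^2U)-\tfrac12|B^*\nabla U|^2=0,\qquad s<T.\tag{3.1}
$$

We assume that $U$ and its space derivatives of all orders are locally Lipschitz on $[0,T)\times\mathbb R^n$, and that $p=\nabla U$ extends continuously to $s=T$. Set

$$
p_s=p(s,Z_s),\qquad\delta_s=Y_s-p_s,\qquad\Delta(s)=\mathbb E\min(|\delta_s|,1).
$$

Itô's formula gives

$$
dp_s=Dp(s,Z_s)\,\sigma\,(dw-\Lambda B^*\delta_s\,ds).\tag{3.2}
$$

The next estimate carries smallness of $\Delta$ backward in time, at the price of one logarithm. It uses no bound on $Dp$.

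**Proposition 2.** *Let $0\le t_0<t_1\le T$, $\Gamma\ge1$, $0<\alpha\le\Gamma$ and $R\ge2$. Suppose that*

$$
|p(s,x)|\le\alpha|x|+\Gamma\quad\text{for }s\in[t_0,t_1],\ |x|\le R,\qquad\alpha\int_{t_0}^{t_1}|B|^2ds\le1-\frac1\Gamma .
$$

*If $\Delta(t_1)\le1/R$, then $\Delta(t_0)\le e^{C\Gamma^2}/\log R$. The constant $C$ depends only on $n$, $T$ and bounds for $\sigma$, $\Lambda$, $\mathbb E|Z_0|^2$ and $\mathbb E|Y_T|^2$.*

*Proof.* *Step 1: a bound on $Y$.* The event $E=\{|\delta_{t_1}|>1\}\cup\{|Z_{t_1}|>R\}$ has probability at most $C/R$. Let $\rho_s=\mathbb E_s[|Y_{t_1}|\mathbf 1_E]$. The Cauchy–Schwarz and Doob inequalities give

$$
\mathbb P(\sup\nolimits_s\rho_s\ge1)\le CR^{-1/2}.\tag{3.3}
$$

For $s\in[t_0,t_1]$, put $m_s=\mathbb E_s|Y_{t_1}|$. Since $\mathbb E_s|Y_{s'}|\le m_s$ for $s\le s'\le t_1$,

$$
m_s\le\rho_s+1+\Gamma+\alpha\,\mathbb E_s|Z_{t_1}|\le\rho_s+1+\Gamma+\alpha(|Z_s|+C)+(1-1/\Gamma)m_s .
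$$

Consequently, with $\Theta=C_0\Gamma^2$ and $C_0$ large, we have for $1\le r\le R$

$$
|Y_s|+|p_s|\le\Theta r\qquad\text{on }A(s,r):=\{|Z_s|\le r,\ \rho_s\le1\}.\tag{3.4}
$$

Define

$$f(s,r)=\mathbb E[|\delta_s|^2;A(s,r)],\qquad r_0=\big(\log R/(4\Theta)\big)^{1/2}\le R.$$

*Step 2: a short interval.* We claim that there is $c>0$ such that, for $t_0\le s<t\le t_1$ with $t-s\le c/\Theta$ and for $1\le r\le r_0/3$,

$$
f(t,3r)\le e^{-9\Theta r^2}\quad\Longrightarrow\quad f(s,r)\le e^{-\Theta r^2}.\tag{3.5}
$$

Work on $A=A(s,r)$. Let $\theta$ be the first time in $[s,t]$ at which $|Z|=3r$ or $\rho=1$, with $\theta=t$ if there is none. Up to $\theta$, we have $|Y|+|p|\le L:=3\Theta r$.

We combine Girsanov's theorem with Pinsker's inequality, as Lacker (2018) does for McKean–Vlasov equations. Let $\mathbb Q$ have as density the stochastic exponential of $\int_s^\theta\mathbf 1_A\Lambda B^*\delta\cdot dw$. By (3.2), $\mathbf 1_Ap_{\cdot\wedge\theta}$ is a bounded $\mathbb Q$-martingale on $[s,t]$. Hence, on $A$ and for $s'\in[s,t]$,

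$$
\delta_{s'\wedge\theta}=\mathbb E_{s'}\delta_\theta+\big(\mathbb E_{s'}-\mathbb E^{\mathbb Q}_{s'}\big)p_\theta .
$$

The conditional relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E_{s'}\int_{s'\wedge\theta}^\theta|\Lambda B^*\delta|^2$. Pinsker's inequality therefore yields

$$
|\delta_{s'\wedge\theta}|^2\le2\,\mathbb E_{s'}|\delta_\theta|^2+CL^2\,\mathbb E_{s'}\int_{s'}^t|\delta_{s''\wedge\theta}|^2ds''.
$$

By Gronwall's lemma, if $c$ is small,

$$
f(s,r)\le2e^{CL^2(t-s)}\,\mathbb E[|\delta_\theta|^2;A]\le2e^{\Theta r^2}\,\mathbb E[|\delta_\theta|^2;A].
$$

For small $c$, the drift moves $Z$ by at most $r$ before $\theta$. Reaching $|Z|=3r$ thus requires $\sup_{s'\le t}|\int_s^{s'}\sigma\,dw|\ge r$. Decreasing $c$ again, this has probability at most $2ne^{-9\Theta r^2}$. By (3.3), reaching $\rho=1$ has probability at most $Ce^{-2\Theta r_0^2}\le Ce^{-9\Theta r^2}$. It follows that

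$$
f(s,r)\le2e^{\Theta r^2}\big(f(t,3r)+C\Theta^2r^2e^{-9\Theta r^2}\big).
$$

The constants $c$ and $C$ do not depend on $C_0$, so (3.5) holds once $C_0$ is large.

*Step 3: iteration.* Let $j=\lceil T\Theta/c\rceil$ and $r=3^{-j}r_0$. Suppose that $r\ge1$. By (3.4),

$$
f(t_1,r_0)\le\frac{\Theta^2r_0^2}{R}\le\frac{(\log R)^2}{16R}\le R^{-1/4}=e^{-\Theta r_0^2}.
$$

Applying (3.5) on $j$ equal subintervals gives $f(t_0,r)\le e^{-\Theta r^2}$. Thus

$$
\Delta(t_0)\le f(t_0,r)^{1/2}+\mathbb P(|Z_{t_0}|>r)+\mathbb P(\rho_{t_0}>1)\le C/r^2 .
$$

The bound $\Delta(t_0)\le C/r^2$ is trivial if $r<1$. Since $r^{-2}=4\Theta\,9^j/\log R$, the result follows. ∎

## 4 COSTS OF QUADRATIC GROWTH

### 4.1 CHARACTERIZATION OF THE KERNELS

Let $\mathcal C$ be the class of convex costs for which each $g_\mu$ is of one of two types:

- **(A)** bounded below, with $|\nabla g_\mu(x)|\le C_\mu(1+|x|)$;
- **(B)** a polynomial of degree at most two, possibly unbounded below.

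**Theorem 3.** *The following are equivalent.*

(a) *Conditions* (H1) *and* (H2) *hold.*

(b) *Equation* (2.4) *is conclusive for every $\Phi\in\mathcal C$.*

(c) *The control of every solution of* (2.4) *is optimal for each of the costs*

$$
\Phi(\mu)=\Big(\int(\ell\cdot x-a)^2d\mu(x)-c\Big)^2,\qquad\ell\in\mathbb R^n,\ a\in\mathbb R,\ c>0.\tag{4.1}
$$

*Remark (Examples).* For deterministic dynamics, (H2) fails unless $G=0$ almost everywhere. Noise alone is not enough either. If $F=M_1=M_2=0$, $G=N=\eta=\mathrm{Id}$ and $\bar F=\gamma\,\mathrm{Id}$, then (H1) holds exactly when $\gamma\le0$.

### 4.2 PROOF OF THEOREM 3: SUFFICIENCY

The costs (4.1) belong to $\mathcal C$, so (b) implies (c). To prove that (a) implies (b), it is enough by Proposition 1 to show that an extremal $v$ is the unique minimizer of $I$ when $g$ has type (A) or (B).

*Type (B).* Write $\nabla g(x)=\Pi_Tx+\pi_T$. Solve

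$$\dot\Pi=\Pi BB^*\Pi,\qquad \dot\pi=\Pi BB^*\pi$$

backward from these values, on the maximal interval of existence. The process $\delta=Y-\Pi Z-\pi$ satisfies

$$
d\delta=\Pi BB^*\delta\,ds+dY-\Pi\sigma\,dw,\qquad\delta_T=0 .
$$

Taking conditional expectations and using Gronwall's lemma on compact subintervals, we find $\delta=0$, and so $dY=\Pi\sigma\,dw$. Therefore

$$
\int|\dot\Pi|\,ds\le C\int|\Pi\sigma|^2ds\le C\,\mathbb E|Y_T|^2,
$$

and $\Pi$ exists on all of $[0,T]$. Completing the square gives

$$I(v')-I(v)=\tfrac12\|v'+B^*(\Pi Z^{v'}+\pi)\|^2.$$

This vanishes only for $v'=v$, since the closed-loop equation is linear.

*Type (A).* We may assume $g\ge0$. Cutting off and mollifying gives nonnegative $g_k\in C_c^\infty$ converging to $g$ in $C^1_{\rm loc}$, with $|\nabla g_k|\le C(1+|x|)$ uniformly in $k$. Adjoin an independent Wiener process $w'$ and put

$$\mathbf w=(w,w'),\qquad \sigma_k=(\sigma,\mathrm{Id}/k).$$

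Padding $\Lambda$ with zeros, we still have $B=\sigma_k\Lambda$.

Equation (3.1), with $\sigma_k$ and terminal value $g_k$, has a solution $U_k$ with bounded space derivatives of all orders. Indeed, the Gaussian evolution $\mathcal G_{s,t}$ of $\sigma_k$ satisfies $\|\nabla\mathcal G_{s,t}\|_{L^\infty\to L^\infty}\le Ck(t-s)^{-1/2}$. Hence the equation

$$
p_k(s)=\mathcal G_{s,T}\nabla g_k-\tfrac12\int_s^T\nabla\mathcal G_{s,t}|B^*p_k(t)|^2dt
$$

is locally solvable by contraction, and differentiating it bounds the higher derivatives. By (3.2), $p_k(s,x)=\mathbb E\nabla g_k(Z_T^*)$, where $Z^*$ follows the feedback $-B^*p_k$ from $(s,x)$. So $p_k=\nabla U_k$ stays bounded and the solution is global.

The feedback is optimal by Itô's formula. Comparison with the zero control shows that its energy is at most $C(1+|x|^2)$. Thus $\mathbb E|Z_T^*|\le C(1+|x|)$, and

$$
|p_k(s,x)|\le C(1+|x|)\qquad\text{uniformly in }k.\tag{4.2}
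$$

For a control $v'$ of the original problem, set $a_k(v')=v'+B^*p_k(\cdot,Z^{v'}+w'/k)$. Itô's formula gives

$$
\tfrac12\|v'\|^2+\mathbb Eg_k(Z_T^{v'}+w'_T/k)=\mathbb EU_k(0,Z_0)+\tfrac12\|a_k(v')\|^2,\tag{4.3}
$$

and the left side tends to $I(v')$.

Apply Section 3 to $Y$, $Z+w'/k$ and $p_k$. The corresponding $\Delta_k(T)$ tends to zero. By (4.2), Proposition 2 applies with fixed $\alpha$ and $\Gamma$ on intervals of a fixed length. Finitely many applications give $\Delta_k(s)\to0$ for every $s$. By (4.2) and dominated convergence, $\|a_k(v)\|\to0$. Now (4.3) yields

$$
I(v')-I(v)=\lim_k\tfrac12\|a_k(v')\|^2\ge0 .
$$

It remains to prove uniqueness. Let $v'$ be any minimizer, so that $\|a_k(v')\|\to0$. The process $Z^{v'}+w'/k$ solves the closed-loop equation of $p_k$ driven by

$$\mathbf w_k=\mathbf w+\int_0^\cdot\Lambda a_k(v')\,ds.$$

Since $\sigma_k$ and $p_k$ are Lipschitz, this equation can be solved path by path. Thus $v'-a_k(v')=S_k(Z_0,\mathbf w_k)$, for a measurable map $S_k$ that does not depend on $v'$.

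The law of a Wiener process plus an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected energy of the drift. This is Föllmer's inequality; see Lehec (2013). Conditionally on $\mathcal W^0$, the law of $\mathbf w_k$ therefore tends to Wiener measure in total variation, in mean. For bounded $\mathcal W^0$-measurable $\xi$ and bounded Lipschitz $\varphi$ on $C([0,T])\times L^2(0,T)$, we get

$$
\mathbb E[\xi\,\varphi(\mathbf w,v')]=\lim_k\mathbb E\big[\xi\,\varphi(\mathbf w,S_k(Z_0,\mathbf w))\big].
$$

The right side is the same for all minimizers. As $v$ and $v'$ are measurable with respect to $\mathcal W^0$ and $w$, they coincide. ∎

### 4.3 PROOF OF THEOREM 3: NECESSITY

We show that (c) implies (a). Fix $\ell$ and put

$$q(s)=\int_s^T|B^*\ell|^2dt,\qquad \bar q=\ell\cdot K_\Sigma\ell.$$

For a centered scalar variable $z=z_0+\int_0^T\phi\cdot dw$, with $z_0$ measurable with respect to $\mathcal W^0$, integration by parts in (2.2) gives

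$$
\ell\cdot\mathbf K(z\ell)=q(0)z_0+\int_0^Tq\,\phi\cdot dw.\tag{4.4}
$$

Suppose that $\lambda>0$ is such that

$$
z=\frac{\ell\cdot\widetilde\zeta}{1-\lambda q(0)}+\int_0^T\frac{\sigma(s)^*\ell}{1-\lambda q(s)}\cdot dw(s)\tag{4.5}
$$

is well defined in $L^2$. Take $a=\ell\cdot\bar\zeta$ and $c=\mathbb Ez^2+\lambda/4$ in (4.1), and set $X_T=X^\circ+\lambda\mathbf K(z\ell)$. By (4.4), $\ell\cdot X_T-a=z$. Hence $\nabla g_\mu(X_T)=-\lambda z\ell$, and $X_T$ solves (2.4).

Let $u$ be its control. If a perturbation $h$ changes $\ell\cdot X_T$ by $z'$, with $\mathbb E[zz']=0$, then (2.5) gives

$$
J(u+\varepsilon h)-J(u)=\tfrac12\varepsilon^2\big(\|h\|^2-\lambda\,\mathbb Ez'^2\big)+\varepsilon^4(\mathbb Ez'^2)^2.\tag{4.6}
$$

It suffices to make the coefficient of $\varepsilon^2$ negative.

*If* (H1) *fails*, choose $\ell$ and $\lambda$ with $\lambda q(0)<1<\lambda\bar q$. Then (4.5) is well defined. For $h=\bar B^*\ell$ we have $z'=\bar q$, and

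$$\|h\|^2-\lambda\mathbb Ez'^2=\bar q(1-\lambda\bar q)<0.$$

*If* (H2) *fails*, there are a Lebesgue point $t_*\in(0,T)$ of $GN^{-1}G^*$ and a vector $\ell_0$ with $\eta^*\ell_0=0$ and $G(t_*)^*\ell_0\ne0$. Define $\ell$ by $\Psi_P(T,t_*)^*\ell=\ell_0$. Then $|\sigma(s)^*\ell|\le C|s-t_*|$. The function $q$ is nonincreasing and $q'(t_*)<0$, so

$$|q(s)-q(t_*)|\ge C^{-1}|s-t_*|\qquad\text{on }[0,T].$$

For $\lambda=1/q(t_*)$, the integrand in (4.5) is therefore bounded.

Take $h_s=B^*\ell\int_0^s\phi\cdot dw$, with $\phi\ne0$ deterministic and supported in $[0,t_*/2]$. Then $z'=\int q\phi\cdot dw$. The requirement $\mathbb E[zz']=0$ is a single linear condition on $\phi$, so it can be met. Finally,

$$
\|h\|^2-\lambda\,\mathbb Ez'^2=\int_0^{t_*/2}q(1-\lambda q)|\phi|^2ds<0 .\qquad∎
$$

*Remark (Relative entropy).* Sufficiency uses $g_\mu$ only at the law of the given solution. So, under (H1) and (H2), a solution for $\Phi=\mathrm{KL}(\cdot\,|\pi)$ gives the unique optimum as soon as $\ln(d\mu/d\pi)$ is $C^1$ and of type (A) or (B). In particular, for Gaussian $\pi$, a nondegenerate Gaussian solution is optimal among all controls.

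## 5 THE EXACT GROWTH CONDITION

### 5.1 STATEMENT

We now assume that the noise is nondegenerate and matches the control:

$$
G(s)N^{-1}(s)G^*(s)=\eta\eta^*\succ0 .\tag{5.1}
$$

Then $BB^*=\sigma\sigma^*$ and (H2) holds. Recall that $e_0=1$ and $e_{k+1}=\exp(e_k)$.

**Theorem 4.** *Assume* (H1) *and* (5.1), *and let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing.*

(i) *If $\sum_k2^k/\omega(e_k)=\infty$, then* (2.4) *is conclusive for every convex cost such that each $g_\mu$ is bounded below and satisfies*

$$|\nabla g_\mu(x)|\le C_\mu(1+|x|)\,\omega(|x|).$$

(ii) *If $\sum_k2^k/\omega(e_k)<\infty$ and $X^0\in L^4$, there is a nonnegative $g\in C^\infty(\mathbb R^n)$ with*

$$|\nabla g(x)|\le(1+|x|)\,\omega(|x|)$$

*such that, for $\Phi(\mu)=\int g\,d\mu$, equation* (2.4) *has a continuum of non-optimal solutions. Their costs are finite and can be arbitrarily large.*

*Remark (Size of the threshold).* Let $\log^*r=\min\{k:r\le e_k\}$. For $\omega(r)=2^{\log^*r}(1+\log^*r)^\gamma$ with $\gamma\ge0$, case (i) holds if $\gamma\le1$ and case (ii) holds if $\gamma>1$.

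*Remark (Scope).* The theorem includes the classical Pontryagin system

$$dZ=-Y\,ds+dw,\qquad Y_s=\mathbb E_s\nabla g(Z_T).$$

In (ii), the adjoint processes are true square-integrable martingales, and the solutions are adapted to the given filtration. We do not determine the threshold when (5.1) fails.

### 5.2 PROOF OF THEOREM 4 (i)

By Proposition 1, we need only consider an extremal of the classical problem. Add a constant to make $g\ge0$, and change variables by $\eta^{-1}$ to make $\sigma(T)=\mathrm{Id}$. After replacing $\omega$ by $C\omega(C\,\cdot)$, we have $|\nabla g(x)|\le(1+|x|)\omega(|x|)$. The series still diverges, since $Ce_k\le e_{k+1}$ for large $k$.

Put $Q_s=\int_s^T\sigma\sigma^*dt$, and measure the remaining time by $\tau(s)=\int_s^T|B|^2dt$. Since $\sigma$ is Lipschitz and invertible with $\sigma(T)=\mathrm{Id}$, there is $\kappa\ge0$ such that

$$
\tau'\,\mathrm{Id}\preceq Q_s\preceq\tau\,\mathrm{Id},\qquad\tau':=\frac{\tau}{1+\kappa\tau}.
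$$

The Cole–Hopf solution of (3.1) is

$$
U(s,x)=-\log\int e^{-g}\,d\mathcal N(x,Q_s).\tag{5.2}
$$

Let $p=\nabla U$. The following estimate is proved in the Appendix. The coefficient $1$ in front of $|x|$ is what produces the factor $2^k$.

**Proposition 5.** *The function $p$ extends continuously to $s=T$, with value $\nabla g$. There are $c,C>0$ such that, for $s<T$,*

$$
|p(s,x)|\le\frac{|x|+C}{\tau'+c/\omega(2|x|+1)},\qquad0\le U(s,x)\le\frac{(|x|+C)^2}{2\tau'}.
$$

In particular, $\Delta(T)=0$. We fix $t<T$ and show that $\Delta(t)=0$.

*Choice of times.* Let $\omega_k=\omega(e_k)$ and $a_k=2^k/\omega_k$. The partial sums of $a_j-2^{-j}$ tend to infinity. Taking indices at which they reach a new positive maximum, we find arbitrarily large $\bar k$ such that

$$
\sum_{j=k}^{\bar k}a_j\ge2^{-k}\qquad\text{for all }k\le\bar k.\tag{5.3}
$$

Start from $\tau_{\bar k}=0$. As long as $k\ge1$ and $\tau_k<\tau(t)$, define

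$$
\frac1{\alpha_k}=\frac{\tau_k}{1+\kappa\tau_k}+\frac c{\omega_k},\qquad\tau_{k-1}=\tau_k+\frac{1-2^{-k}}{\alpha_k}.
$$

All constants below are independent of $\bar k$. In this range, $\tau_{k-1}\ge(1+c_1)\tau_k$, so $\sum_{j=k}^{\bar k}\tau_j\le C$. Also,

$$
\tau_{k-1}\ge\gamma_k\Big(2\tau_k+\frac c{\omega_k}\Big),\qquad\gamma_k=\frac{1-2^{-k}}{1+\kappa\tau_k},
$$

and the products $\prod_{j=k}^{\bar k}\gamma_j$ are bounded below. Multiplying by $2^{k-1}$ and iterating gives

$$
2^{k-1}\tau_{k-1}\ge c_2\sum_{j=k}^{\bar k}a_j.\tag{5.4}
$$

With (5.3), this also shows that

$$1/\alpha_k\ge c_32^{-k}\sum_{j=k}^{\bar k}a_j\ge c_34^{-k}.$$

*Descending the tower.* Let $t_k$ be given by $\tau(t_k)=\min(\tau_k,\tau(t))$, and let $R_k=\sqrt{e_k}$. For $k\ge2$ we have $2R_k+1\le e_k$. By Proposition 5, Proposition 2 applies on $[t_{k-1},t_k]$ with $\alpha=\alpha_k$, $\Gamma=C4^k$ and $R=R_k$. Since $\log R_k=e_{k-1}/2$,

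$$
\Delta(t_k)\le\frac1{R_k}\quad\Longrightarrow\quad\Delta(t_{k-1})\le\frac{2\exp(C16^k)}{e_{k-1}}\le\frac1{R_{k-1}} .
$$

The last inequality holds for all $k>k_0$, provided $k_0$ is large.

Fix such a $k_0$. By (5.4) and the divergence of $\sum a_j$, we can choose $\bar k$ so large that the recursion reaches $\tau(t)$ at an index at least $k_0$. Starting from $\Delta(t_{\bar k})=0$, we obtain $\Delta(t)\le1/R_{k_0}$. As $k_0$ can be taken arbitrarily large, $\Delta(t)=0$.

*Optimality.* We have shown that $v_s=-B^*p(s,Z_s)$. So $U(s,Z_s)+\frac12\int_0^s|v|^2$ is a nonnegative local martingale, and $I(v)\le\mathbb EU(0,Z_0)<\infty$.

Let $U_j$ be defined by (5.2) with $g\wedge j$ in place of $g$. It is bounded, so Itô's formula and localization give, for any control $v'$,

$$
\tfrac12\|v'\|^2+\mathbb E(g\wedge j)(Z_T^{v'})=\mathbb EU_j(0,Z_0)+\tfrac12\|v'+B^*\nabla U_j(\cdot,Z^{v'})\|^2 .
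$$

As $j\to\infty$, we have $U_j\uparrow U$, and $\nabla U_j\to p$ pointwise for $s<T$. By Fatou's lemma,

$$
I(v')\ge\mathbb EU(0,Z_0)+\tfrac12\|v'+B^*p(\cdot,Z^{v'})\|^2 .
$$

Thus $v$ is optimal, and every optimal control follows the feedback $-B^*p$. This feedback is locally Lipschitz in $x$ for $s<T$, so the optimal control is unique. ∎

### 5.3 PROOF OF THEOREM 4 (ii)

We first work in dimension one, with $B=\sigma=1$. Write $b=-Y$ for the velocity and $\beta=-p$ for the optimal feedback. An extremal is then a square-integrable martingale $b$ such that

$$
dZ=b\,ds+dw,\qquad b_T=-g'(Z_T).\tag{5.5}
$$

*The cost.* Now let $\omega_k=\min(\omega(e_k),4^k)$, so that $\sum2^k/\omega_k$ still converges. Define

$$
\tau_k=4\sum_{j\ge k}\frac{2^{j-k}}{\omega_j},\qquad t_k=T-\tau_k,\qquad y_k=e_k^2,\qquad r_k=\frac{y_k}{\omega_k},
$$

$$
c_k=y_k\tau_k+r_k,\qquad z_k=y_k(\tau_k-\tau_{k+1}),\qquad W_k=[t_k-1/y_k,\ t_k].
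$$

Then $\tau_k=2\tau_{k+1}+4/\omega_k$, $\tau_k\ge4^{-k}$ and $\tau_k\to0$. The number $z_k$ is the distance covered at speed $y_k$ between $t_k$ and $t_{k+1}$.

Take $k_0$ so large that, for $k\ge k_0$, the windows $W_k$ are disjoint and contained in $(0,T)$, and $[r_k-1,c_k+1]\subset[e_k,e_{k+1})$. Let $\varrho$ be a smooth even probability density supported in $[-1,1]$, and set

$$
g=\varrho*\sum_{k\ge k_0}y_k\big(\min(x-r_k,\ c_k-x)\big)_+ .
$$

This is a sum of smoothed tents with disjoint supports. On the $k$-th support, $|g'|\le y_k=r_k\omega_k$. Hence

$$|g'(x)|\le(1+|x|)\,\omega(|x|),\qquad |g'(x)|\le x^2.$$

Proposition 5, with $\kappa=0$, gives

$$
|\beta(s,x)|\le\frac{|x|+C}{T-s}.\tag{5.6}
$$

The tents are placed so that a path of speed $y_k$ has almost rejoined the optimal feedback by time $t_{k+1}$. This is the second estimate of the Appendix.

**Proposition 6.** *For large $k$, if $s\in W_{k+1}$ and $|z-z_k|\le r_k/4$, then $|\beta(s,z)-y_k|\le\exp(-e_k^3)$.*

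*The velocity.* Let $Z_0\in L^4(\mathcal W^0)$, let $A\in\mathcal W^0$ be an event on which $Z_0$ is bounded, and let $\lambda>0$. We construct a solution of (5.5) with

$$
b_0=\beta(0,Z_0)+\lambda\mathbf 1_A.\tag{5.7}
$$

Choose $k_1\ge k_0$ such that $|Z_0|,|b_0|<y_{k_1}$ on $A$. On $A$, let $\hat b$ start from $b_0$ and remain constant outside the windows $W_k$, $k\ge k_1$. In $W_k$, let it follow

$$d\hat b=\frac{dw}{t_k-s}$$

until it hits $y_k$, and then remain constant. The hit occurs before $t_k$, because the quadratic variation diverges there. This is the device of Dudley (1977). Off $A$, let $\hat b=b_0$.

The process $\hat b$ is a continuous local martingale on $[0,T)$. Set

$$
\hat Z_s=Z_0+w_s+\int_0^s\hat b\,dt,\qquad\theta=T\wedge\inf\{s<T:\hat b_s=\beta(s,\hat Z_s)\}.
$$

Off $A$, we have $\theta=0$. On $A$, we have $\hat b>\beta$ before $\theta$. We shall prove that $\theta<T$ almost surely and that $\hat b_{\cdot\wedge\theta}$ is a martingale bounded in $L^2$.

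Let $k>k_1$, and consider $s\le\theta\wedge t_k$ on $A$. Outside the windows, $|\hat b_s|\le y_{k-1}$. In $W_j$ we have $\beta\le\hat b\le y_j$, so (5.6) gives

$$|\hat b_s|\le y_j+4^j(|\hat Z_s|+C).$$

Since $W_j$ has length $1/y_j$ and $\sum4^j/y_j<\infty$, Gronwall's lemma yields

$$
|\hat Z_s|\le C(y_{k-1}+|w|_\infty),\qquad|\hat b_s|\le y_k+C4^k(y_{k-1}+|w|_\infty),\tag{5.8}
$$

where $|w|_\infty=\sup_{[0,T]}|w|$. In particular, $\hat b_{\cdot\wedge\theta\wedge t_k}$ is a square-integrable martingale for each $k$.

*The probability of passing a window.* Let

$$D_k=\{t_{k+1}-1/y_{k+1}<\theta\le t_{k+1}\}.$$

On this event, the velocity is $y_k$ from $t_k$ to the start of $W_{k+1}$. Using (5.8) to bound $\hat Z_{t_k}$ and the displacement inside $W_{k+1}$, we find

$$
|\hat Z_\theta-z_k|\le C(y_{k-1}+|w|_\infty).
$$

Now $y_{k-1}=(\log e_k)^2$, whereas $r_k\ge4^{-k}e_k^2$. So, for large $k$, Proposition 6 applies to $\hat b_\theta=\beta(\theta,\hat Z_\theta)$ unless $|w|_\infty\ge r_k/C$. In all cases, $|\hat b_\theta|\le C4^k(y_k+|w|_\infty)$ on $D_k$, by (5.6) and (5.8). The Gaussian tail of $|w|_\infty$ gives, for large $k$,

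$$
\mathbb E\big[|\hat b_\theta-y_k|^2;D_k\big]\le e^{-2e_k^3}+C16^ky_k^2\,e^{-r_k^2/C}\le4e^{-2e_k^3}.\tag{5.9}
$$

The increment of $\hat b_{\cdot\wedge\theta}$ over $W_{k+1}$ is

$$
(\hat b_\theta-y_k)\mathbf 1_{D_k}+(y_{k+1}-y_k)\mathbf 1_{\{\theta>t_{k+1}\}}.
$$

It has mean zero, so (5.9) implies

$$
(y_{k+1}-y_k)\,\mathbb P(\theta>t_{k+1})\le2e^{-e_k^3}.\tag{5.10}
$$

Thus $\theta<T$ almost surely. The second moment of the increment is at most

$$4e^{-2e_k^3}+2y_{k+1}e^{-e_k^3},$$

which is summable because $y_{k+1}=e^{2e_k}$. So $\hat b_{\cdot\wedge\theta}$ is bounded in $L^2$. Also $\sum_ky_k^4\,\mathbb P(\theta>t_k)<\infty$ by (5.10), and then (5.8) shows that $\hat Z_\theta\in L^4$.

*Joining the feedback.* Let $(Z,b)=(\hat Z,\hat b)$ up to $\theta$. Afterwards, let $dZ=\beta(s,Z)ds+dw$ and $b_s=\beta(s,Z_s)$. This diffusion is the Doob transform of Brownian motion by the bounded positive function $e^{-U}$. Started at $(s,x)$, it lives up to time $T$ and has terminal law

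$$
\nu_{s,x}=e^{U(s,x)-g}\,\mathcal N(x,T-s).
$$

By the bound on $U$ in Proposition 5, the fourth moment of $\nu_{s,x}$ is at most $C(1+x^4)$, uniformly in $s$. Hence $Z_T\in L^4$, so that $g'(Z_T)\in L^2$ and $\mathbb Eg(Z_T)<\infty$.

Differentiating (5.2) gives $\beta(s,x)=-\int g'\,d\nu_{s,x}$. By the Markov property, $b$ is the conditional expectation of $-g'(Z_T)$ from time $\theta$ on. The same holds before $\theta$, because $\hat b_{\cdot\wedge\theta}$ is a martingale bounded in $L^2$. We have solved (5.5) with the initial value (5.7).

*Return to the kernel equation.* Fix a unit vector $\ell$, and let $q=\ell\cdot K_P\ell$ and $\bar q=\ell\cdot K_\Sigma\ell$. By (5.1) and (H1), $0<\bar q\le q$. In the clock $\int_0^s|B^*\ell|^2dt$, the process $\int\sigma^*\ell\cdot dw$ is a Brownian motion with horizon $q$. Apply the construction to it, and take $\Phi(\mu)=\int g(\ell\cdot x)\,d\mu(x)$.

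For a parameter $\varsigma>0$, put $Z_0=\ell\cdot\zeta-(q-\bar q)\varsigma$. By (5.6), for large $\varsigma$,

$$
\mathbb E\beta(0,Z_0)\le(1-\bar q/q)\varsigma+C<\varsigma .
$$

We can therefore choose $A$ and $\lambda$ in (5.7) so that $\mathbb Eb_0=\varsigma$. Let $Z_q,b_q$ be the resulting terminal values, and set $Y=-b_q\ell$ and $X_T=X^\circ-\mathbf KY$. Formula (2.2) gives $\ell\cdot X_T=Z_q$. Hence $Y=g'(\ell\cdot X_T)\ell$, and $X_T$ solves (2.4).

Since $\bar Y=-\varsigma\ell$, different values of $\varsigma$ give different solutions. Their costs satisfy

$$\tfrac12\bar q\,\varsigma^2=\tfrac12\|\bar u\|^2\le J(u)<\infty.$$

They are thus non-optimal for all sufficiently large $\varsigma$. ∎

### APPENDIX: TWO ESTIMATES ON THE OPTIMAL FEEDBACK

Let $\nu_{s,x}=e^{U(s,x)-g}\,\mathcal N(x,Q_s)$. Differentiating the Gaussian density in (5.2) gives

$$
Q_s\,p(s,x)=x-\int x'\,d\nu_{s,x}(x').\tag{A.1}
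$$

*Proof of Proposition 5.* Write

$$\omega_x=\omega(2|x|+1),\qquad L=(2+g(0))\,\omega_x(1+|x|),\qquad D(z)=g(x+z)-g(x).$$

For $|z|\le1+|x|$, we have $|D(z)|\le L|z|$. For larger $|z|$, we have $D(z)\ge-g(x)\ge-L|z|$ and $L|z|\ge1$. In both cases,

$$
|e^{-D(z)}-1|\le e^{L|z|}-1 .
$$

Let $\chi$ be a standard Gaussian vector and abbreviate $D=D(Q_s^{1/2}\chi)$. By (A.1),

$$
-Q_s^{1/2}p(s,x)=\frac{\mathbb E[\chi e^{-D}]}{\mathbb Ee^{-D}}=\frac{\mathbb E[\chi(e^{-D}-1)]}{\mathbb Ee^{-D}}.
$$

Continuity at $s=T$ follows from the last expression by dominated convergence.

With $\lambda=L\sqrt\tau$, the denominator is at least $e^{-\lambda}/C$. If $\lambda\le1$, the last expression has norm at most $C\lambda$. If $\lambda>1$, the middle expression has norm at most

$$
4\lambda+C\,\mathbb E\big[|\chi|e^{\lambda+\lambda|\chi|};\,|\chi|>4\lambda\big]\le C\lambda .
$$

Hence $|p(s,x)|\le C_1\omega_x(1+|x|)$. Take $c=\min(1/3,1/(2C_1))$. The claimed bound on $p$ follows when $\tau'\le c/\omega_x$.

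For larger $\tau'$, recall that among laws with a given mean, the relative entropy with respect to a Gaussian is minimized by a translate of that Gaussian. With (A.1) and $g\ge0$, this gives

$$
\tfrac12\tau'|p|^2\le\tfrac12\,p\cdot Q_sp\le\mathrm{KL}\big(\nu_{s,x}\,|\,\mathcal N(x,Q_s)\big)\le U.\tag{A.2}
$$

For $\vartheta\in[0,1]$, restrict the integral in (5.2) to the unit ball centered at $\vartheta x$. Integrating the gradient bound along rays, we obtain

$$
U\le C+\omega_x\Big(2\vartheta|x|+\tfrac12\vartheta^2|x|^2\Big)+\frac{\big((1-\vartheta)|x|+1\big)^2}{2\tau'}.
$$

The choice $\vartheta=0$ proves the bound on $U$ for all $s<T$.

Now let $\tau'\ge c/\omega_x$. Take $\vartheta=1/(1+\omega_x\tau')$ and put $\tau_+=\tau'+1/\omega_x$. Since $\tau_+\le C\min(\tau',1)$,

$$
U\le C+\frac{|x|^2+6|x|}{2\tau_+}+\frac1{2\tau'}\le\frac{(|x|+C)^2}{2\tau_+}.
$$

By (A.2), $|p|\le(|x|+C)/\sqrt{\tau'\tau_+}$. Finally, $\tau'\tau_+\ge(\tau'+c/\omega_x)^2$, because $c\le1/3$ and $\tau'\ge c/\omega_x$. ∎

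*Proof of Proposition 6.* Write $y=y_k$, $r=r_k$ and $\tau=T-s$. For large $k$ we have

$$4^{-k-1}\le\tau\le1,\qquad 0\le y\tau-y\tau_{k+1}\le1,\qquad r\ge8.$$

The recursion for $\tau_k$ gives $z_k=y\tau_{k+1}+4r$. So the right end and the summit of the $k$-th tent lie at

$$
c_k=z_k+y\tau_{k+1}+r,\qquad m_k=\frac{r+c_k}2=z_k-r .
$$

Put

$$
H(x)=\frac{(x-z)^2}{2\tau}+g(x)-\frac{y^2\tau}2-y(c_k-z-y\tau),
$$

so that $\nu_{s,z}$ has density proportional to $e^{-H}$.

For $x\ge m_k+1$, we have $g(x)\ge y(c_k-x)$, with equality up to $c_k-1$. Hence

$$
H(x)\ge\frac{(x-z-y\tau)^2}{2\tau},
$$

with equality on the interval $|x-z-y\tau|\le r/2$, which is contained in $[m_k+1,c_k-1]$.

For $x\le m_k+1$, we have $g(x)\ge y(x-r-4)$. Since $z-m_k\ge3r/4$,

$$
H(x)\ge\frac{(x-z+y\tau)^2}{2\tau}+y(2z-2m_k-4)\ge\frac{(x-z+y\tau)^2}{2\tau}+yr .
$$

Thus $e^{-H}/\sqrt{2\pi\tau}$ equals the density of $\mathcal N(z+y\tau,\tau)$ within distance $r/2$ of its center. Elsewhere, it is at most that density plus $e^{-yr}$ times the density of $\mathcal N(z-y\tau,\tau)$. Its total mass is at least $1/2$. By (A.1) and symmetry,

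$$
\tau\,|\beta(s,z)-y|=\Big|\int(x-z-y\tau)\,d\nu_{s,z}(x)\Big|\le C\big(e^{-r^2/8}+ye^{-yr}\big).
$$

Since $e_k^2=y\ge r\ge4^{-k}e_k^2$, the right side is at most $\tau\exp(-e_k^3)$ for large $k$. ∎
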